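\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\risk}{\mathcal{R}}
\newcommand{\er}{\widehat{\mathcal{R}}_S}
\newcommand{\W}{\mathcal{W}_{S,U}}
\newcommand{\Y}{\mathcal{Y}_U}

\title{From Expected Dynamics to Bounded Paths:\\
A Short Proof of a Generalization Bound for Heavy-Tailed SGD}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dupuis and Viallard bounded the worst-case generalization gap along a heavy-tailed learning trajectory in terms of a fractal dimension, with no mutual information term. Their proof couples the learning dynamics with an expected one and covers the expected trajectory twice, once for the loss and once for its gradient. We give a shorter proof of their theorem, with the same assumptions and constants, which needs neither the coupling nor these coverings. The trajectory stays in a ball that does not depend on the data, and one union bound on a deterministic grid shows that the gap on this ball is of smaller order than the claimed bound. The conclusion holds simultaneously for all large sample sizes. As a complement, we bound the distance between the two dynamics for every sample size and with no dimension term, which also recovers the theorem with its original sample size threshold.
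\end{abstract}

\section{Introduction}

A learning problem consists of a distribution $\mu$ on a data space $\mathcal{Z}$ and a loss $\ell:\R^d\times\mathcal{Z}\to\R$. The learner would like to minimize the population risk $\risk$, but only sees the empirical risk $\er$ of an i.i.d.\ sample $S=(z_1,\dots,z_n)$, where
\[
\risk(w):=\E_{z\sim\mu}\,\ell(w,z),\qquad \er(w):=\frac1n\sum_{i=1}^n\ell(w,z_i).
\]
When Stochastic Gradient Descent (SGD) has heavy-tailed gradient noise, a common model for its iterates \cite{tail} is
\[
dW_t=-\nabla\er(W_t)\,dt+dL^\alpha_t,
\]
with $L^\alpha$ an $\alpha$-stable L\'evy process. One then asks how large the generalization gap $\risk(W_t)-\er(W_t)$ can become on a time interval $[0,T]$.

\c{S}im\c{s}ekli et al.\ \cite{hausdorff}, Birdal et al.\ \cite{birdal} and Hodgkinson et al.\ \cite{hodgkinson} answered in terms of a fractal dimension of the trajectory and of its mutual information with $S$. Dupuis and Viallard \cite{DV} removed the mutual information. Their main result, \cite[Th.~4]{DV}, says informally that for large $n$, with probability at least $1-4\zeta$,
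\begin{equation}\label{eq:informal}
\sup_{0\le t\le T}\big(\risk(W_t)-\er(W_t)\big)\lesssim\sqrt{\frac{\gamma\log n+\log(1/\zeta)}{n}}.
\end{equation}
Here $\gamma$ is the dimension of the trajectory of the \emph{expected dynamics}, in which $\risk$ replaces $\er$. Their proof first transfers the gap to the expected trajectory and controls it there by a random covering and Egoroff's theorem \cite[Th.~2]{DV}. It then bounds the distance between the two dynamics by Gr\"onwall's lemma, a second random covering, and concentration of the gradients, with one argument for each of two sets of constants \cite[Th.~3]{DV}.

Later works prove different statements. The PAC-Bayesian bounds on random sets of \cite{sets} contain an information-theoretic term, the bounds of \cite{fpe} concern a single time, and the stability bounds of \cite{tuci} hold in expectation; see \cite{survey} for a survey. We know of no other proof of \cite[Th.~4]{DV}.

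In Sec.~\ref{sec:main}, we derive that theorem from two facts. First, the drift is bounded, so the trajectory lies in a ball determined by the noise and the initialization. Second, on any ball the gap is $o(\sqrt{\log n/n})$, and hence eventually falls below the right-hand side of \eqref{eq:informal}, whatever the constants. Neither fact is new. Confining gradient descent to a ball in this way is a familiar device \cite[Sec.~4]{amir}. The second fact belongs to classical empirical process theory, which even gives the rate $n^{-1/2}$ in probability \cite[Example~19.7]{vdv}; we prove what we need directly, by a two-level form of chaining. Our contribution is to show that these facts give the whole theorem.

Sec.~\ref{sec:average} is a complement and is not needed for this proof. It sharpens the intermediate result \cite[Th.~3]{DV} and treats the sample size threshold. The PAC-Bayesian bounds of \cite{DV} are separate results, which we do not revisit. Proofs are collected in App.~\ref{app:proofs}.

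\section{Setting and Notations}

\subsection{Learning Dynamics}

Let $z_1,z_2,\dots$ be i.i.d.\ with law $\mu$, and let $S$ consist of the first $n$ terms. The randomness $U$ of the algorithm is independent of the data. It comprises an initial weight $Z_0$ and a c\`adl\`ag, strictly $\alpha$-stable L\'evy process $L^\alpha$, with $\alpha\in(0,2]$, which is non-degenerate as in \cite{DV}. We write $\prob$ for the joint law. The empirical and expected dynamics are
\begin{align}
W^S_t&=Z_0-\int_0^t\nabla\er(W^S_s)\,ds+L^\alpha_t,\label{eq:W}\\
Y_t&=Z_0-\int_0^t\nabla\risk(Y_s)\,ds+L^\alpha_t,\label{eq:Y}
\end{align}
and their ranges over $[0,T]$ are denoted by $\W$ and $\Y$. A random variable $X$ is $s$-sub-Gaussian if $\E e^{\lambda(X-\E X)}\le e^{\lambda^2s^2/2}$ for all real $\lambda$. The following assumptions are those of \cite{DV}. The constants $T,L,M,\sigma,\Sigma$ are positive, and the last assumption is made only where stated.

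\begin{assumption}\label{a:lip}
For every $z$, the function $\ell(\cdot,z)$ is differentiable and $L$-Lipschitz, and its gradient is $M$-Lipschitz.
\end{assumption}

\begin{assumption}\label{a:sg}
For every $w$, the variable $\ell(w,z)$ is $\sigma$-sub-Gaussian.\footnote{In \cite{DV} the condition is written for $\lambda>0$ only. This is enough for Th.~\ref{th:main}, which uses only a finite variance: for $X=\ell(w,z)-\risk(w)$, Fatou's lemma applied to $(e^{\lambda X}-1-\lambda X)/\lambda^2\ge0$ as $\lambda\downarrow0$ gives $\E X^2\le\sigma^2$.}
\end{assumption}

\begin{assumption}\label{a:dim}
Almost surely, the upper box-counting dimension $\gamma$ of $\Y$ equals its Hausdorff dimension.
\end{assumption}

\begin{assumption}\label{a:partial}
For every $w$ and $j$, the variable $\partial_j\ell(w,z)$ is $\Sigma/\sqrt d$-sub-Gaussian.
\end{assumption}

We allow $\gamma$ to depend on $U$. Throughout, we use the notations
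\[
\Delta_n:=\risk-\er,\qquad r_n:=\sqrt{\frac{\log n}{n}},\qquad \kappa:=\frac{e^{MT}-1}{M}.
\]
Under Asm.~\ref{a:lip}, the function $\Delta_n$ is $2L$-Lipschitz.

\subsection{Heavy-tailed Properties}

The only property of $\gamma$ that we need is that it is positive. The original proof needs this as well, and treats it as part of Asm.~\ref{a:dim} \cite[proof of Th.~2]{DV}. For completeness, we check that it holds automatically.

\begin{proposition}\label{prop:positive}
Under Asm.~\ref{a:lip}, we have $\gamma>0$ almost surely.
\end{proposition}

\section{From Geometric Information to Bounded Paths}\label{sec:main}

We begin with a statement that involves no dynamics.

\begin{theorem}\label{th:ball}
Suppose that $\ell(\cdot,z)$ is $L$-Lipschitz for every $z$ and that $\ell(w,z)$ has finite variance for every $w$. Then, for every ball $B\subset\R^d$,
\[
\sup_{w\in B}|\Delta_n(w)|=o(r_n)\quad\text{almost surely.}
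\]
\end{theorem}

A union bound over a grid normally gives $O(r_n)$, with a constant proportional to the range of the loss. On a cube of diameter $\varepsilon$, however, subtracting the loss at the center leaves a function bounded by $L\varepsilon$. The constant can thus be made as small as we wish, and the finitely many centers contribute a term of lower order.

By \eqref{eq:W}, the trajectory $\W$ lies in a ball that depends neither on the data nor on $n$. The main theorem follows.

\begin{theorem}[{\cite[Th.~4]{DV}}]\label{th:main}
Let Asms.~\ref{a:lip}--\ref{a:dim} hold. For each $\zeta\in(0,1)$ there is an integer $N$ such that, with probability at least $1-\zeta$, for all $n\ge N$,
\begin{equation}\label{eq:main}
\sup_{w\in\W}\big(\risk(w)-\er(w)\big)\le\frac{2}{\sqrt n}+\frac{2LC_1\kappa}{\sqrt n}+C_2\sqrt{\frac{2\gamma\log(C_0\sqrt n)+\log(C_3/\zeta)}{2n}},
\end{equation}
where
\[
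C_0=\max\{M,L\},\qquad C_1=2+\sqrt2L,\qquad C_2=4L^2\kappa+2\sigma,\qquad C_3=1.
\]
If Asm.~\ref{a:partial} also holds, the same is true with
\[
C_1=2,\qquad C_2=4\Sigma L\kappa+2\sigma,\qquad C_3=2d.
\]
\end{theorem}

This is slightly more than the original result. The probability is $1-\zeta$ instead of $1-4\zeta$, and one event serves for all $n\ge N$, whereas the argument of \cite{DV} treats each $n$ separately.

\begin{remark}[The threshold $N$]\label{rem:N}
As in \cite{DV}, the learning problem and the law of $U$ are fixed, and $N$ then depends only on $\zeta$. There, $N$ comes from Egoroff's theorem applied to the covering numbers of $\Y$, so it also varies with the problem. This cannot be avoided: App.~\ref{app:additional} shows that no $N$ works for all $d$. The threshold given by our proof of Th.~\ref{th:main} may be much larger than the one constructed in \cite{DV}. Cor.~\ref{cor:threshold} below retains the latter.
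\end{remark}

\section{Tightening the Bounds Through Time Averaging}\label{sec:average}

The distance between the two dynamics played no role above, but it is of independent interest, for instance in the PAC-Bayesian bounds of \cite{DV}. It too can be bounded without a covering. Gr\"onwall's argument controls it by a weighted time \emph{average} of $\|\nabla\Delta_n(Y_t)\|$, and by Jensen's inequality an average inherits any exponential moment bound shared by its terms. A related dimension-free estimate was proved by Amir, Livni and Srebro \cite[Th.~3.2]{amir} for gradient descent on convex losses.

\begin{theorem}\label{th:distance}
Let Asm.~\ref{a:lip} hold. For every $n\ge1$ and $\zeta\in(0,1)$, with probability at least $1-\zeta$,
\[
\sup_{0\le t\le T}\|W^S_t-Y_t\|\le\kappa g_n,\qquad\text{where}\quad g_n:=\frac{L}{\sqrt n}+L\sqrt{\frac{2\log(1/\zeta)}{n}}.
\]
If Asm.~\ref{a:partial} also holds, one may take $g_n:=\Sigma\sqrt{2\log(2/\zeta)/n}$.
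\end{theorem}

This implies both bounds of \cite[Th.~3]{DV} for each $n\ge M^{-2}$, and removes their terms $\gamma\log(M\sqrt n)$ and $\log d$.

Let $N_\delta(\Y)$ be the least number of closed balls of radius $\delta$ that cover $\Y$. The threshold in \cite{DV} is chosen so that every $n$ beyond it satisfies
\begin{equation}\label{eq:threshold}
\prob\Big(\log N_{1/(L\sqrt n)}(\Y)\le2\gamma\log(L\sqrt n)\Big)\ge1-\zeta.
\end{equation}
Adding one union bound to Th.~\ref{th:distance} shows that this condition is sufficient.

\begin{corollary}\label{cor:threshold}
Under the assumptions of Th.~\ref{th:main}, and with the corresponding constants, \eqref{eq:main} holds with probability at least $1-3\zeta$ for each $n$ that satisfies \eqref{eq:threshold}.
\end{corollary}

\section{Conclusion}

The worst-case bound of \cite{DV} follows from the boundedness of the paths and an elementary uniform convergence estimate. The proof also shows that $\gamma$ could be replaced in \eqref{eq:main} by any positive number, at the price of a different $N$. The benefit of a low-dimensional trajectory therefore lies in how early the bound starts to hold. Explicit estimates of the threshold in \eqref{eq:threshold}, in terms of $\alpha$ and the scale of the noise, would be a natural next step.

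\newpage
\appendix

\noindent The appendix has three parts.
\begin{itemize}
\item App.~\ref{app:background} states the textbook facts that we use.
\item App.~\ref{app:additional} explains why $N$ must vary with the problem.
\item App.~\ref{app:proofs} contains the proofs. The new proof of the main theorem is in Apps.~\ref{app:ball} and~\ref{app:main}.
\end{itemize}

\section{Technical Background}\label{app:background}

\subsection{Probabilistic Inequalities}

Let $\bar X_n$ be the average of $n$ i.i.d.\ copies of a real random variable $X$. The proof of Th.~\ref{th:ball} uses two facts.
\begin{itemize}
\item \emph{Hoeffding's inequality} \cite[Th.~2.8]{blm}. If $|X|\le b$, then $\prob(|\bar X_n-\E X|>u)\le2e^{-nu^2/(2b^2)}$ for $u>0$.
\item \emph{Law of the iterated logarithm} \cite{hw}. If $X$ has finite variance, then almost surely $\bar X_n-\E X=O(\sqrt{\log\log n/n})=o(r_n)$.
\end{itemize}
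Two more are used only for Sec.~\ref{sec:average}.
\begin{itemize}
\item \emph{Bounded differences} \cite[Th.~6.2 and its proof]{blm}. If changing one $z_i$ changes $F(S)$ by at most $b$, then $\E e^{\lambda(F-\E F)}\le e^{n\lambda^2b^2/8}$ for $\lambda>0$.
\item \emph{Chernoff's bound}. If $A\ge1$ and $\E e^{\lambda X}\le Ae^{\lambda m+\lambda^2v/2}$ for all $\lambda>0$, then $X\le m+\sqrt{2v\log(A/\zeta)}$ with probability at least $1-\zeta$.
\end{itemize}

\subsection{Stable Processes and Fractal Geometry}

For $\alpha=2$, the process $L^\alpha$ is a Brownian motion with nonzero covariance. For $\alpha<2$, there is $c>0$ such that the number of jumps of $L^\alpha$ on $[0,T]$ with norm in an interval $I\subset(0,\infty)$ is Poisson with mean $cT\int_Ir^{-1-\alpha}dr$, and is infinite if the integral diverges \cite[Secs.~14 and~19]{sato}.

The upper box-counting dimension of $\Y$ is
\[
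\gamma=\limsup_{\delta\to0}\frac{\log N_\delta(\Y)}{\log(1/\delta)}.
\]
All the events we consider are measurable. Indeed, Picard iteration solves \eqref{eq:W} and \eqref{eq:Y} path by path, and gives c\`adl\`ag solutions that are measurable in $(S,U)$. Suprema over time can be restricted to the rationals and $T$. The inequality $N_\delta(\Y)\le k$ is equivalent to $\inf\sup_t\min_{a\le k}\|Y_t-x_a\|\le\delta$, where the infimum is over $x_1,\dots,x_k\in\mathbb{Q}^d$. Finally, the $\limsup$ above can be taken along $\delta=2^{-m}$.

\section{Additional Results}\label{app:additional}

The next proposition justifies the reading of $N$ given in Rem.~\ref{rem:N}.

\begin{proposition}\label{prop:example}
For each $d\ge2$ there is a problem in $\R^d$, driven by standard Brownian motion and satisfying Asms.~\ref{a:lip}--\ref{a:dim} with $(T,L,M,\sigma,\gamma)=(1,\pi,2\pi^2,1,2)$, such that for every fixed $n$,
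\[
\lim_{d\to\infty}\prob\Big(\sup_{w\in\W}\Delta_n(w)\ge1\Big)=1.
\]
\end{proposition}

With the first set of constants, the right-hand side of \eqref{eq:main} is the same for all these problems, and it is smaller than $1$ for large $n$. So for $\zeta<1/4$, any valid threshold in \cite[Th.~4]{DV} tends to infinity with $d$.

\section{Postponed Proofs}\label{app:proofs}

\subsection{Proof of Prop.~\ref{prop:positive}}

\begin{proof}
By \eqref{eq:Y}, the path $Y-L^\alpha$ is Lipschitz. If $\alpha=2$, then $Y$ is continuous, and it is not constant because Brownian paths are not Lipschitz. Some coordinate projection of $\Y$ is then a nontrivial interval, so $\gamma\ge1$.

If $\alpha<2$, then $Y$ has the same jumps as $L^\alpha$. Let $p=1+2/\alpha$ and $\delta=m^{-p}$ for an integer $m$. For each of the $m$ intervals $(j\delta,(j+1)\delta]$, $0\le j<m$, the mean number of jumps with norm in that interval is at least $cT\delta(m\delta)^{-1-\alpha}=cTm$. Since $\sum_m me^{-cTm}<\infty$, almost surely all $m$ intervals contain a jump norm once $m$ is large.

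Now let $k$ closed balls of radius $\delta$ cover $\Y$, and hence its closure. Each jump norm is within $2\delta$ of one of the at most $k^2$ distances between centers. An interval of length $4\delta$ meets at most five of our intervals, so $5k^2\ge m=\delta^{-1/p}$. Thus $\gamma\ge1/(2p)$.
\end{proof}

\subsection{Proof of Th.~\ref{th:ball}}\label{app:ball}

\begin{proof}
Fix $\varepsilon>0$ and a cube $Q$ of diameter $\varepsilon$, with center $q$. Cut $Q$ into $n^d$ equal cubes, and let $Q_n$ be the set of their centers. For $x\in Q_n$, the difference $\Delta_n(x)-\Delta_n(q)$ is the centered average of the i.i.d.\ variables $\ell(q,z_i)-\ell(x,z_i)$, which are bounded by $L\varepsilon$. With $a:=L\sqrt{2d+4}$, Hoeffding's inequality and a union bound give, for $n\ge2$,
\[
\prob\Big(\max_{x\in Q_n}|\Delta_n(x)-\Delta_n(q)|>a\varepsilon r_n\Big)\le n^d\cdot2n^{-(d+2)}=\frac{2}{n^2}.
\]
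Every point of $Q$ is within $\varepsilon/n$ of $Q_n$, and $\Delta_n$ is $2L$-Lipschitz. By the Borel--Cantelli lemma, almost surely, for all large $n$,
\[
\sup_{w\in Q}|\Delta_n(w)|\le|\Delta_n(q)|+a\varepsilon r_n+\frac{2L\varepsilon}{n}.
\]
At the single point $q$, we have $\Delta_n(q)=o(r_n)$ almost surely, by the law of the iterated logarithm. Since finitely many such cubes cover $B$,
\[
\limsup_{n\to\infty}\frac{1}{r_n}\sup_{w\in B}|\Delta_n(w)|\le a\varepsilon\quad\text{almost surely.}
\]
Let $\varepsilon\to0$ along a sequence.
\end{proof}

\subsection{Proof of Th.~\ref{th:main}}\label{app:main}

\begin{proof}
Since $\|\nabla\er\|\le L$, Eq.~\eqref{eq:W} gives
\[
\sup_{0\le t\le T}\|W^S_t\|\le\|Z_0\|+LT+\sup_{0\le t\le T}\|L^\alpha_t\|.
\]
This radius is finite, as c\`adl\`ag paths are bounded on $[0,T]$, and it does not depend on $n$. Almost surely, the conclusion of Th.~\ref{th:ball} holds for all centered balls of integer radius at once. Hence the left-hand side of \eqref{eq:main} is almost surely $o(r_n)$.

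For either set of constants, the right-hand side of \eqref{eq:main} divided by $r_n$ tends to $C_2\sqrt{\gamma/2}$, which is almost surely positive by Prop.~\ref{prop:positive}. So, almost surely, \eqref{eq:main} holds for all large $n$. The events $\{\text{\eqref{eq:main} holds for all }n\ge N\}$ therefore increase to an event of probability one, and one of them has probability at least $1-\zeta$.
\end{proof}

\begin{remark}
The same proof gives \cite[Th.~2]{DV}, whose right-hand side is a nonnegative distance term plus a quantity equivalent to $\sigma\sqrt{2\gamma}\,r_n$.
\end{remark}

\begin{remark}
The law of the iterated logarithm and the Borel--Cantelli step in App.~\ref{app:ball} serve only to treat all $n\ge N$ at once. Chebyshev's inequality already gives $\prob(|\Delta_n(q)|>\varepsilon r_n)\le\sigma^2/(\varepsilon^2\log n)$. The two proofs above then go through with convergence in probability, and yield \eqref{eq:main} for each $n\ge N$ separately.
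\end{remark}

\subsection{Proof of Th.~\ref{th:distance}}

\begin{proof}
Let $G(w):=\|\nabla\Delta_n(w)\|$. Subtracting \eqref{eq:Y} from \eqref{eq:W} gives
\[
\|W^S_t-Y_t\|\le h(t):=\int_0^t\big(M\|W^S_s-Y_s\|+G(Y_s)\big)\,ds.
\]
Thus $(e^{-Mt}h(t))'\le e^{-Mt}G(Y_t)$ almost everywhere. As $h$ is nondecreasing,
\begin{equation}\label{eq:gronwall}
\sup_{0\le t\le T}\|W^S_t-Y_t\|\le h(T)\le\kappa\bar G,\qquad \bar G:=\int_0^TG(Y_t)\,\frac{e^{M(T-t)}}{\kappa}\,dt.
\end{equation}
The weight in $\bar G$ is a probability density on $[0,T]$.

Fix $w$ and $\lambda>0$. By dominated convergence, $\nabla\risk(w)=\E\nabla\ell(w,z)$, so independence gives $\E G(w)^2\le L^2/n$. Changing one data point changes $G(w)$ by at most $2L/n$. By the bounded differences inequality,
\begin{equation}\label{eq:mgf1}
\E e^{\lambda G(w)}\le\exp\Big(\frac{\lambda L}{\sqrt n}+\frac{\lambda^2L^2}{2n}\Big).
\end{equation}
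Under Asm.~\ref{a:partial}, the variables $\xi_j:=\sqrt d\,\partial_j\Delta_n(w)$ are centered and $\Sigma/\sqrt n$-sub-Gaussian, and $G(w)^2=\frac1d\sum_j\xi_j^2$. The function $x\mapsto\cosh(\lambda\sqrt x)$ is convex on $[0,\infty)$, being a power series with nonnegative coefficients. Therefore
\begin{equation}\label{eq:mgf2}
\E e^{\lambda G(w)}\le2\,\E\cosh(\lambda G(w))\le\frac2d\sum_{j=1}^d\E\cosh(\lambda\xi_j)\le2\exp\Big(\frac{\lambda^2\Sigma^2}{2n}\Big).
\end{equation}
Since $Y$ is independent of $S$, Jensen's inequality and Tonelli's theorem give $\E e^{\lambda\bar G}\le\sup_w\E e^{\lambda G(w)}$. By Chernoff's bound with \eqref{eq:mgf1} or \eqref{eq:mgf2}, we have $\bar G\le g_n$ with probability at least $1-\zeta$.
\end{proof}

\begin{remark}
Each $\partial_j\ell$ is bounded and $M$-Lipschitz, so Th.~\ref{th:ball} applies to it. As $\Y$ is bounded, \eqref{eq:gronwall} shows that $\sup_t\|W^S_t-Y_t\|=o(r_n)$ almost surely. Arguing as in App.~\ref{app:main}, the bounds of \cite[Th.~3]{DV} also hold simultaneously for all large $n$.
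\end{remark}

\subsection{Proof of Cor.~\ref{cor:threshold}}

\begin{proof}
We use the covering step of \cite{hausdorff,DV}. Given $U$, cover $\Y$ by $k=N_{1/(L\sqrt n)}(\Y)$ balls of radius $1/(L\sqrt n)$. By Asm.~\ref{a:sg}, a union bound over their centers, and the Lipschitz property of $\Delta_n$, with probability at least $1-\zeta$,
\[
\sup_{w\in\Y}\Delta_n(w)\le\frac{2}{\sqrt n}+2\sigma\sqrt{\frac{\log(k/\zeta)}{2n}}.
\]
On the event of Th.~\ref{th:distance}, the supremum over $\W$ exceeds the one over $\Y$ by at most $2L\kappa g_n$. In the two cases, this quantity equals
\[
\frac{2L^2\kappa}{\sqrt n}+4L^2\kappa\sqrt{\frac{\log(1/\zeta)}{2n}}\qquad\text{and}\qquad4\Sigma L\kappa\sqrt{\frac{\log(2/\zeta)}{2n}},
\]
respectively. On the event in \eqref{eq:threshold}, we have $0\le\log k\le2\gamma\log(C_0\sqrt n)$, so each of these square roots is at most the corresponding one in \eqref{eq:main}. Since $L\le C_1$ in the first case, \eqref{eq:main} holds on the intersection of the three events.
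\end{proof}

\subsection{Proof of Prop.~\ref{prop:example}}

\begin{proof}
Let a data point be a sequence $z=(z^{(k)})_{k\ge0}$ of independent uniform signs, and set
\[
\ell(w,z):=\varphi_z(\|w\|),\qquad\varphi_z(r):=z^{(\lfloor r\rfloor)}\sin^2(\pi r).
\]
The gradient is continuous and bounded by $\pi$. Away from integer radii, the Hessian has eigenvalues $\varphi_z''(r)$ and $\varphi_z'(r)/r$, both at most $2\pi^2$ in absolute value. Moreover $|\ell|\le1$ and $\risk=0$. This gives Asms.~\ref{a:lip} and~\ref{a:sg}. With $Z_0=0$, the process $Y$ is a standard Brownian motion. Its range has Hausdorff dimension $2$ \cite[Ch.~4]{mp}, and upper box-counting dimension at most $2$ by H\"older continuity of every order below $1/2$. So Asm.~\ref{a:dim} holds with $\gamma=2$.

Let $K$ be the least $k$ such that $z_1^{(k)}=\dots=z_n^{(k)}=-1$. It is almost surely finite, its law does not depend on $d$, and $\Delta_n=1$ on the sphere of radius $K+1/2$. The path $W^S$ is continuous, starts at $0$, and satisfies $\|W^S_1\|\ge\|Y_1\|-\pi$. It therefore meets this sphere whenever $\|Y_1\|\ge K+1+\pi$, and the probability of this event tends to $1$ as $d\to\infty$.
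\end{proof}

\end{document}
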